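# Limits of Sparse Recovery with Fusion Frames via Young Diagrams

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine exactly how many vector-valued measurements are needed, in the worst case, to identify every $s$-sparse signal in a fusion frame of $N\ge 2s$ subspaces with coherence at most $\lambda\in(0,1)$. If the subspace dimension $k$ is unrestricted, the answer is $\lceil 2s/\lceil 1/\lambda\rceil\rceil$. The lower bound holds for every matrix and every decoder, and it is attained by optimal subspace packings. For small $\lambda$ and large $\lambda s$, we show that any such example must have $k$ exponential in $s$. We also improve the known conditions for the fusion RIP of Bernoulli matrices. For a fixed RIP constant and $\lambda s\ge2$, the new condition is worst-case optimal up to a constant if $\ln k\le s\ln^2(eN/s)$, and up to a factor $O(\ln s)$ for all $k$.**

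## I. Introduction

A signal that is sparse in a fusion frame has a few nonzero blocks, each lying in a known subspace [1]. Ayaz and Rauhut [2] showed that small coherence $\lambda$ between the subspaces lowers the number of linear combinations of the blocks needed for recovery. Their nonuniform condition and the later uniform condition of [3] both contain the term $\lambda s$. For well-packed subspaces, however, counting dimensions forces only about $\lambda^2s$ measurements. The gap between the necessary and the sufficient conditions was left as an open problem in [3].

We show that no guarantee independent of the subspace dimension can go below $\lambda s$. For certain tight fusion frames arising from the symmetric group, we write down a sparse kernel vector as a polynomial in the entries of the measurement matrix. This gives the exact worst-case number of measurements for $\ell_0$-minimization. We then study the role of the subspace dimension, first for identifiability and then for the fusion restricted isometry property (RIP) of Bernoulli matrices.

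## II. Fusion Frames

Let $W_1,\dots,W_N$ be $k$-dimensional subspaces spanning $\mathbb R^d$, with orthogonal projections $P_j$. They form a *fusion frame* with unit weights, which is *tight* if $\sum_jP_j$ is a multiple of the identity. The *coherence* is $\max_{i\ne j}\|P_iP_j\|_{2\to2}$. Put
$$\mathcal H=\{\mathbf x=(x_j)_{j=1}^N:x_j\in W_j\},$$
and let $\mathcal H_T$ consist of the signals supported in $T\subset[N]$. The number of nonzero blocks is $\|\mathbf x\|_0$, and $\mathbf x$ is $s$-sparse if $\|\mathbf x\|_0\le s$. Throughout, $0<\lambda<1$, and $C,c>0$ are universal constants whose values may change.

### A. Sparse Recovery Problem

A matrix $A=(a_{\ell j})\in\mathbb R^{m\times N}$ produces the $m$ measurements
$$\mathbf y=\mathbf{A_Px}=\Big(\sum_{j=1}^Na_{\ell j}x_j\Big)_{\ell=1}^m .$$
Among the signals in $\mathcal H$ consistent with $\mathbf y$, the program $(L0)$ minimizes $\|\mathbf x\|_0$, and $(L1)$ minimizes $\|\mathbf x\|_{2,1}=\sum_j\|x_j\|_2$.

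For $2s\le N$, the program $(L0)$ recovers all $s$-sparse signals if and only if $\mathbf{A_P}$ is injective on every $\mathcal H_T$ with $|T|=2s$. Otherwise two $s$-sparse signals have the same measurements, and every decoder fails.

### B. Relation with Previous Work

For a fixed signal, $m\gtrsim1+\lambda s$ random measurements suffice for $(L1)$, up to logarithmic factors that involve the dimension [2], [4]. For uniform recovery, Ayaz, Dirksen and Rauhut [3] proved that
$$m\gtrsim(\ln^2s+\lambda s)(k+\ln N)\tag{1}$$
is sufficient. Their necessary condition has order
$$\frac{ks+s\ln(N/s)}{d}.\tag{2}$$
A single measurement suffices if $\lambda(2s-1)<1$ [1], which is the block form of the Donoho–Elad bound [5].

The frames in our main lower bound are not new. They come from the construction of totally symmetric equi-isoclinic tight fusion frames by Fickus, Iverson, Jasper and Mixon [6]. Iverson and Miller [7] used Jucys–Murphy elements to compute the block restricted isometry constants of related ensembles, which in our setting is the case $m=1$. Our contribution is the obstruction for general $m$ and arbitrary $A$.

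### C. The Exact Number of Measurements

**Theorem II.1.** *Let $2s\le N$ and*
$$m_*=\left\lceil\frac{2s}{\lceil1/\lambda\rceil}\right\rceil .$$

*(a) For every fusion frame of coherence at most $\lambda$, every $m\ge m_*$ and Lebesgue almost every $A\in\mathbb R^{m\times N}$, the program $(L0)$ recovers all $s$-sparse signals.*

*(b) For suitable $k$ and $d$, there is a fusion frame of $N$ subspaces with coherence at most $\lambda$ for which no matrix with fewer than $m_*$ rows distinguishes all $s$-sparse signals.*

Part (b) rests on the following example.

**Theorem II.2.** *Let $n,M\ge2$ be integers and $N=nM+1$. There is a fusion frame $\mathcal F(n,M)$ of $N$ subspaces, with $2\le k\le\min\{n,M\}^{N-1}$, such that*
$$P_jP_iP_j=\frac{1}{n^2}P_j\quad(i\ne j),\qquad\sum_{j=1}^NP_j=\Big(1+\frac Mn\Big)I_d.\tag{3}$$
*For every $m\le M$, every $A\in\mathbb R^{m\times N}$ and every $T\subset[N]$ with $|T|=nm+1$, the space $\mathcal H_T$ contains a nonzero vector in the kernel of $\mathbf{A_P}$.*

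By (3), the coherence is $\lambda=1/n$. The frame is equi-isoclinic and tight, so it attains the Welch bound and is an optimal packing [6]. Taking traces gives $k/d\le2\lambda^2$ when $M\ge n$. For such $M$ and $N/4\le s\le N/2$, the quantity (2) is therefore $O(\lambda^2s)$, whereas $2\lambda s$ measurements are necessary. Thus (2) can fall short by the unbounded factor $1/\lambda$, even for optimal packings.

These subspaces have very large dimension. The next result shows that this is unavoidable.

**Theorem II.3.** *Let a fusion frame have subspace dimension $k$ and coherence at most $\lambda$, and let $2s\le N$. If*
$$m\ge C\Big(1+\lambda^2s+\lambda\sqrt{s\ln(2sk)}\Big),\tag{4}$$
*then for almost every $A\in\mathbb R^{m\times N}$ the program $(L0)$ recovers all $s$-sparse signals.*

In particular, if $\lambda\le c$ and $\lambda s\ge C$, then a frame that needs $\lambda s$ measurements for $(L0)$ has $\ln(2sk)\ge cs$. The frame $\mathcal F(n,\lceil2s/n\rceil)$ has $\ln k\le3s\ln n$ for $s\ge n$. Its value of $\ln k$ is thus minimal up to a factor $O(\ln(1/\lambda))$.

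### D. A Nonuniform Lower Bound

The obstruction persists for $(L1)$ when the signal is fixed before the matrix is drawn.

**Corollary II.4.** *Consider $\mathcal F(n,M)$ with $\lambda=1/n$, and let $S\subset[N]$ have $s$ elements. Let $A$ be a random matrix, with any distribution, that has $m<\lambda s$ rows. Then for almost every $\mathbf x\in\mathcal H_S$, the probability that $\mathbf x$ solves $(L1)$ with $\mathbf y=\mathbf{A_Px}$ is zero.*

## III. Limits of the Fusion RIP

Let $\delta_s$ be the least number such that
$$\big|m^{-1}\|\mathbf{A_Px}\|_2^2-\|\mathbf x\|_2^2\big|\le\delta_s\|\mathbf x\|_2^2$$
for all $s$-sparse $\mathbf x\in\mathcal H$. If $\delta_{2s}<1/3$, then $(L1)$ recovers all $s$-sparse signals [1].

A Bernoulli matrix has independent uniform $\pm1$ entries. For such matrices, the main theorem of [2] gives $\delta_s\le\delta$ with high probability when
$$m\gtrsim\delta^{-2}k\sqrt{\lambda s^2+s}\,\ln^4(\max\{N,d\}).$$
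For fixed $\delta$, this was improved to (1) in [3], where the linear dependence on $k$ was conjectured to be suboptimal. Define
$$\Phi(\lambda)=\min\big\{\lambda\sqrt{s\ln k},\ \lambda^2s^2,\ s\big\}.$$

**Theorem III.1.** *Let a fusion frame have subspace dimension $k$ and coherence at most $\lambda$. Let $s\le N$, let $\delta,\varepsilon\in(0,1)$, and let $A\in\mathbb R^{m\times N}$ be a Bernoulli matrix. If*
$$m\ge C\delta^{-2}\big(\lambda s\ln(eN/s)+\Phi(\lambda)+\lambda\ln(\varepsilon^{-1})\big),\tag{5}$$
*then $\delta_s\le\delta$ with probability at least $1-\varepsilon$.*

**Theorem III.2.** *Let $s\le N$, $\lambda s\ge2$, $k\ge1$ and $\mu=\lambda/\sqrt{6\ln s}$. If*
$$m\le\tfrac18\big(\lambda s\ln(eN/s)+\Phi(\mu)\big),\tag{6}$$
*then there is a fusion frame of $N$ subspaces of dimension $k$ and coherence at most $\lambda$ for which an $m\times N$ Bernoulli matrix has $\delta_s\ge1$ with probability at least $1-1/s$.*

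Fix $\delta$, take $\varepsilon=1/2$, and assume $\lambda s\ge2$. If $\ln k\le s\ln^2(eN/s)$, then both bounds have order $\lambda s\ln(eN/s)$, so the dimension costs nothing. For all $k$ they agree within $O(\ln s)$, because $\Phi(\mu)\ge\Phi(\lambda)/(6\ln s)$. The term in $k$ cannot be dropped: for $\lambda=s^{-1/2}$ and large $k$, Bernoulli matrices need at least $cs/\ln s$ rows in the worst case, although $\lambda s=\sqrt s$.

Theorem III.1 also applies to $\mathcal F(n,M)$ with $N/4\le s\le N/2$. For these frames, the least number of measurements for uniform recovery by $(L1)$ lies between $2\lambda s$ and $C\lambda s\sqrt{\ln(1/\lambda)}$.

## IV. Proofs

We use the following dichotomy several times.

**Lemma IV.1.** *Fix a fusion frame, $m$ and $T$. The set of $A\in\mathbb R^{m\times N}$ for which $\mathbf{A_P}$ is not injective on $\mathcal H_T$ is either a null set or all of $\mathbb R^{m\times N}$.*

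*Proof.* It is the zero set of the Gram determinant of $\mathbf{A_P}|_{\mathcal H_T}$, which is a polynomial in $A$. ∎

### A. Proof of Theorem II.2

For a Young diagram $\pi$ with $t$ boxes, let $[\pi]$ be the associated real orthogonal irreducible representation of the symmetric group on $t$ points. Its dimension is the number of standard tableaux of shape $\pi$. We use three standard facts [8].

1. *Branching rule.* Under the stabilizer of a point $j$, the space $[\pi]$ is the orthogonal sum of the representations $[\pi']$, each occurring once, where $\pi'$ arises by removing a corner box of $\pi$.
2. *Jucys–Murphy eigenvalues.* The sum of transpositions $\sum_{i\ne j}(i\,j)$ acts on the summand $[\pi']$ as a scalar, namely the column index of the removed box minus its row index.
3. *Young's rule.* If the points are partitioned into sets whose sizes are the row lengths of $\pi$, then $[\pi]$ contains a nonzero vector fixed by all permutations that preserve each set.

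*a) The frame:* Write $n^M$ for the rectangle with $M$ rows of length $n$, and $(n^M,1)$ for this rectangle with one box added below it. Let $\mathbb R^d=[n^M,1]$, and let $W_j$ be the summand $[n^M]$ for the stabilizer of $j$. Then $gW_j=W_{g(j)}$ for every permutation $g$ of $[N]$.

The rectangle has at least two standard tableaux. A standard tableau is determined by the rows of its entries, and also by their columns. This gives the bounds on $k$.

Let $\tau=(i\,j)$. The symmetric operator $P_j\tau P_j$ commutes with all permutations fixing $i$ and $j$. These act irreducibly on $W_j$ by Fact 1, since a rectangle has only one removable box. Hence $P_j\tau P_j=\gamma P_j$, and conjugation shows that $\gamma$ does not depend on $i,j$. Summing over $i\neq j$ and using Fact 2 gives $(N-1)\gamma=-M$. Thus
$$P_j\,(i\,j)\,P_j=-\frac1nP_j.\tag{7}$$
Since $P_i=\tau P_j\tau$, we obtain $P_jP_iP_j=(P_j\tau P_j)^2=n^{-2}P_j$. The symmetric operator $\sum_iP_i$ commutes with the whole group and is therefore scalar. Compressing it to $W_j$ shows that the scalar is $1+(N-1)/n^2$. This proves (3).

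*b) A family of regular simplices:* Fix $T$ with $|T|=nm+1$. Call $(j,\varphi)$ a *balanced pair* if $j\in T$ and the map $\varphi:T\setminus\{j\}\to[m]$ takes each value exactly $n$ times. The permutations of $T$ act transitively on balanced pairs by $g(j,\varphi)=(g(j),\varphi\circ g^{-1})$.

Fix one pair $(j_0,\varphi_0)$. As $m\le M$, repeated branching shows that $W_{j_0}$ contains a copy of $[n^m]$ under the permutations of $T\setminus\{j_0\}$. By Fact 3, some unit vector $w\in W_{j_0}$ is fixed by the stabilizer of $(j_0,\varphi_0)$. We may therefore define
$$w_{j,\varphi}=gw\in W_j\quad\text{whenever }g(j_0,\varphi_0)=(j,\varphi),$$
and the result does not depend on the choice of $g$.

For $\ell\in[m]$, let $\Psi_\ell$ be the set of maps $\psi:T\to[m]$ that take the value $\ell$ exactly $n+1$ times and every other value $n$ times. Given $\psi\in\Psi_\ell$ and $j\in\psi^{-1}(\ell)$, put
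$$u_j^\psi=w_{j,\psi|_{T\setminus\{j\}}}.$$
For distinct $i,j\in\psi^{-1}(\ell)$, the transposition $(i\,j)$ preserves $\psi$ and so maps $u_j^\psi$ to $u_i^\psi$. By (7), $\langle u_i^\psi,u_j^\psi\rangle=-1/n$. Consequently,
$$\Big\|\sum_{j\in\psi^{-1}(\ell)}u_j^\psi\Big\|_2^2=(n+1)-\frac{(n+1)n}{n}=0.\tag{8}$$

*c) The kernel vector:* Define $\mathbf v(A)\in\mathcal H_T$ by
$$v_j(A)=\sum_{\varphi:\,(j,\varphi)\text{ balanced}}\Big(\prod_{i\in T\setminus\{j\}}a_{\varphi(i),i}\Big)w_{j,\varphi}.$$
Fix $\ell$. Extending $\varphi$ by $j\mapsto\ell$ is a bijection from the balanced pairs to the pairs $(j,\psi)$ with $\psi\in\Psi_\ell$ and $\psi(j)=\ell$. Hence, by (8),
$$\sum_{j\in T}a_{\ell j}v_j(A)=\sum_{\psi\in\Psi_\ell}\Big(\prod_{i\in T}a_{\psi(i),i}\Big)\sum_{j\in\psi^{-1}(\ell)}u_j^\psi=0.$$
Thus $\mathbf{A_Pv}(A)=0$ identically.

Different maps $\varphi$ contribute different monomials to $v_j(A)$, and their coefficients are unit vectors. So $\mathbf v(A)\ne0$ for almost every $A$. By Lemma IV.1, $\mathbf{A_P}$ fails to be injective on $\mathcal H_T$ for every $A$. ∎

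### B. Proofs of Theorem II.1 and Corollary II.4

Put $n=\lceil1/\lambda\rceil\ge2$, so that $\lambda(n-1)<1$.

*a) Sufficiency:* Let $|T|=2s$ and $m\ge m_*$. Partition $T$ into $m$ sets $T_\ell$, possibly empty, of size at most $n$. Take their indicator vectors as the rows of $A$. For $\mathbf x\in\mathcal H_T$,
$$\|\mathbf{A_Px}\|_2^2=\sum_\ell\Big\|\sum_{j\in T_\ell}x_j\Big\|_2^2\ge\big(1-\lambda(n-1)\big)\|\mathbf x\|_2^2 .$$
By Lemma IV.1, almost every matrix gives injectivity on $\mathcal H_T$. Since there are finitely many $T$, part (a) follows.

*b) Necessity:* Choose $M\ge2$ with $nM+1\ge N$. Regard $N$ of the subspaces of $\mathcal F(n,M)$ as a fusion frame for their span. If $m<m_*$, then $nm+1\le2s\le N$, and Theorem II.2 supplies a nonzero $2s$-sparse kernel vector. This proves part (b).

*c) Fixed signals:* In Corollary II.4 we have $nm+1\le s$. So every $A$ has a nonzero kernel vector $\mathbf v\in\mathcal H_S$. If $\mathbf x$ has support exactly $S$ and solves $(L1)$, then differentiating $\|\mathbf x+t\mathbf v\|_{2,1}$ at $t=0$ gives
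$$\sum_{j\in S}\big\langle x_j/\|x_j\|_2,\,v_j\big\rangle=0.$$
Choose $j$ with $v_j\ne0$ and fix the other blocks of $\mathbf x$. Since $k\ge2$, this equation confines $x_j$ to a null subset of $W_j$. Hence for each $A$, the signals in $\mathcal H_S$ that solve $(L1)$ form a null set. Fubini's theorem gives the corollary. ∎

### C. Proof of Theorem II.3

The idea is that a kernel vector, viewed as a function of a sign matrix, has very little Walsh–Fourier mass in degree zero.

**Lemma IV.2.** *Let the coherence be at most $\lambda$, let $|T|=t$, and let $p\le t$ be a nonnegative even integer. Assume $m\ge4$ and $m\ge20\lambda\sqrt{t(p+m)}$. For a Bernoulli matrix $A$,*
$$\mathbb E\dim\ker(\mathbf{A_P}|_{\mathcal H_T})\le tk\,6^{-p}.$$

*Proof.* Work in the Hilbert space of functions $\mathbf x:\{\pm1\}^{[m]\times T}\to\mathcal H_T$ with $\|\mathbf x\|^2=\mathbb E\|\mathbf x(A)\|_2^2$. Expand
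$$x_j(A)=\sum_{\Omega\subset[m]\times T}x(j,\Omega)\prod_{(\ell,i)\in\Omega}a_{\ell i},\qquad x(j,\Omega)\in W_j,$$
and call $|\Omega|$ the degree. Let $\nu_i(\Omega)$ and $\rho_\ell(\Omega)$ count the elements of $\Omega$ in column $i$ and in row $\ell$, respectively.

Let $X$ be pointwise multiplication by the Gram operator of $\mathbf{A_P}|_{\mathcal H_T}$, that is,
$$(X\mathbf x)_i=mx_i+\sum_\ell\sum_{j\ne i}a_{\ell i}a_{\ell j}P_ix_j .$$
Each term of the double sum moves the coefficient at $(j,\Omega)$ to $(i,\Omega\,\triangle\,\{(\ell,i),(\ell,j)\})$ by a map of norm at most $\lambda$. Write
$$X=mI+R+R^*+Y+F.$$
Here $R$, $R^*$, $Y$ and $F$ collect the moves for which $\Omega$ contains, respectively, neither of the two positions, both, only $(\ell,i)$, and only $(\ell,j)$. The operator $R$ raises the degree by two, while $Y$ and $F$ are symmetric and preserve it. In steps a) and b), $\mathbf x$ is homogeneous of degree $q\le p$.

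*a) Raising the degree:* The coefficient of $R\mathbf x$ at $(i,\Omega')$ is a sum over the rows $\ell$ with $(\ell,i)\in\Omega'$, and then over the columns $j\ne i$ with $(\ell,j)\in\Omega'$. In terms of $\Omega=\Omega'\setminus\{(\ell,i),(\ell,j)\}$, these sums have $\nu_i(\Omega)+1$ and $\rho_\ell(\Omega)+1$ terms. Two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}\|R\mathbf x\|^2&\le\lambda^2\sum_{j,\Omega}\|x(j,\Omega)\|_2^2\sum_{i,\ell}(\nu_i(\Omega)+1)(\rho_\ell(\Omega)+1)\\&=\lambda^2(q+t)(q+m)\|\mathbf x\|^2\le(m/14)^2\|\mathbf x\|^2.\end{aligned}\tag{9}$$

*b) Preserving the degree:* At most $q$ moves of type $Y$ enter or leave any $(j,\Omega)$. The Schur test gives $\|Y\mathbf x\|\le\lambda q\|\mathbf x\|$.

For $F$, we have
$$\langle\mathbf x,F\mathbf x\rangle=\sum_\ell\sum_{|\Omega_0|=q-1}\ \sum_{i\ne j}\langle y_i,y_j\rangle,$$
where $y_j=x(j,\Omega_0\cup\{(\ell,j)\})$ if $(\ell,j)\notin\Omega_0$, and $y_j=0$ otherwise. Fix $\ell$ and $\Omega_0$, and set
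$$J=\{j:\nu_j(\Omega_0)\ge1\},\qquad Q=\sum_{j\in T}\frac{\|y_j\|_2^2}{\nu_j(\Omega_0)+1}.$$
The pairs with $i,j\notin J$ contribute
$$\Big\|\sum_{j\notin J}y_j\Big\|_2^2-\sum_{j\notin J}\|y_j\|_2^2\ge-Q.$$
The weights $\nu_j(\Omega_0)+1$ sum to at most $2q$ over $J$, and to at most $2t$ over $T$. So the remaining pairs contribute, in absolute value, at most
$$2\lambda\Big(\sum_{j\in J}\|y_j\|_2\Big)\Big(\sum_{j\in T}\|y_j\|_2\Big)\le4\lambda\sqrt{qt}\,Q.$$
When $Q$ is summed over $\ell$ and $\Omega_0$, a coefficient $x(j,\Omega)$ that occurs at all occurs $\nu_j(\Omega)$ times, each time with weight $1/\nu_j(\Omega)$. The total is thus at most $\|\mathbf x\|^2$. Altogether,
$$\langle\mathbf x,(mI+Y+F)\mathbf x\rangle\ge\big(m-1-5\lambda\sqrt{pt}\big)\|\mathbf x\|^2\ge\frac m2\|\mathbf x\|^2.\tag{10}$$

*c) Growth across degrees:* Suppose that $X\mathbf x=0$. Let $b_q$ be the norm of the part of $\mathbf x$ of degree $q$, with $b_{-2}=0$. Pairing $X\mathbf x$ with that part and using (9) and (10) yields
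$$7b_q\le b_{q-2}+b_{q+2}\qquad(q=0,2,\dots,p).$$
By induction, $b_{q+2}\ge6b_q$ for these $q$. Hence $\|\mathbf x\|^2\ge6^pb_0^2$.

Let $\Pi(A)$ be the orthogonal projection of $\mathcal H_T$ onto the kernel, and let $\bar\Pi=\mathbb E\,\Pi(A)$. For a unit vector $\mathbf z\in\mathcal H_T$, apply the last inequality to $\mathbf x(A)=\Pi(A)\mathbf z$. This gives
$$\langle\mathbf z,\bar\Pi\mathbf z\rangle\ge6^p\|\bar\Pi\mathbf z\|_2^2\ge6^p\langle\mathbf z,\bar\Pi\mathbf z\rangle^2 .$$
Thus $\|\bar\Pi\|_{2\to2}\le6^{-p}$, and taking the trace proves the lemma. ∎

To prove Theorem II.3, let $t=2s$ and let $p$ be the least even integer exceeding $\ln(tk)$. Then $p\le4\ln(tk)$.

If $p\le t$, condition (4) implies the hypotheses of Lemma IV.2. The expected kernel dimension is then less than one. So for each $T$ of size $t$, some sign matrix gives injectivity on $\mathcal H_T$, and Lemma IV.1 applies. If $p>t$, then (4) implies $m\ge\lceil2\lambda s\rceil\ge m_*$, and Theorem II.1(a) applies. ∎

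### D. Proof of Theorem III.1

We use Talagrand's inequality [9] in the following form. If $f$ is convex and $\beta$-Lipschitz, and $h\ge1$, then its value at a Bernoulli vector exceeds its median by at most $C\beta\sqrt h$, with probability at least $1-e^{-h}$. We also use that an $a\times b$ Bernoulli or standard Gaussian matrix $\Gamma$ satisfies
$$(\mathbb E\|\Gamma\|_{2\to2}^{2p})^{1/(2p)}\le C\sqrt{a+b+p}\qquad(p\ge1),\tag{11}$$
see [10].

*a) Decoupling:* Let $U_j\in\mathbb R^{d\times k}$ have orthonormal columns spanning $W_j$. For disjoint $I,J\subset[N]$ with $|I|+|J|=s$, define a seminorm on $\mathbb R^{I\times J}$ by
$$|||Z|||=\big\|(Z_{ij}U_i^\top U_j)_{i\in I,j\in J}\big\|_{2\to2}.$$
Bounding the blocks separately gives $|||Z|||\le\lambda\|Z\|_F$. The block matrix is a compression of $Z\otimes I_d$, so also $|||Z|||\le\|Z\|_{2\to2}$.

Let $\mathbf x\in\mathcal H_S$ with $|S|=s$, and let $I$ be a uniformly random subset of $S$. Then
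$$\|\mathbf{A_Px}\|_2^2-m\|\mathbf x\|_2^2=4\,\mathbb E_I\sum_{i\in I,\,j\in S\setminus I}(A^\top A)_{ij}\langle x_i,x_j\rangle .$$
Writing $A_I$ and $A_J$ for column submatrices, we obtain
$$m\delta_s\le2\max_{I,J}|||A_I^\top A_J|||.\tag{12}$$
There are at most $\binom Ns2^s\le e^{2s\ln(eN/s)}$ pairs $(I,J)$. Put $h=2s\ln(eN/s)+\ln(3/\varepsilon)$ and fix one pair.

*b) A Gaussian estimate:* We compare trace moments with those of a scalar matrix, in the spirit of [11], [12]. Let $\Gamma\in\mathbb R^{I\times J}$ be standard Gaussian, and let $V=(\Gamma_{ij}U_i^\top U_j)$.

Each term in the expansion of $\operatorname{tr}(VV^\top)^p$ is a monomial in $\Gamma$ times the trace of a product of $2p$ blocks. The monomial has nonnegative expectation, and the trace has absolute value at most $k\lambda^{2p}$. Therefore
$$\mathbb E|||\Gamma|||^{2p}\le k\lambda^{2p}\,\mathbb E\operatorname{tr}(\Gamma\Gamma^\top)^p\le ks\lambda^{2p}\,\mathbb E\|\Gamma\|_{2\to2}^{2p}.$$
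Take $p=\lceil\ln(2ks)\rceil$. Using (11), and also $|||\Gamma|||\le\|\Gamma\|_{2\to2}$, we get
$$\mathbb E|||\Gamma|||\le C\min\{\lambda\sqrt{s+\ln k},\sqrt s\}.\tag{13}$$

*c) Large singular values:* Choose $b=C\sqrt{m+s}$ so that $\|A_J\|_{2\to2}\le b$ with probability at least $1/2$. Let $B$ arise from $A_J$ by truncating its singular values at $b$. Then $\|A_J-B\|_F$ is the distance from $A_J$ to the operator norm ball of radius $b$. This is a convex $1$-Lipschitz function with median zero.

By Talagrand's inequality and (11), outside an event of probability $2e^{-h}$ we have $\|A_J-B\|_F\le C\sqrt h$ and $\|A_I\|_{2\to2}\le C\sqrt{m+h}$. In that case,
$$|||A_I^\top(A_J-B)|||\le C\lambda\sqrt{h(m+h)}.\tag{14}$$

*d) The truncated part:* Condition on $A_J$. The function $f(A_I)=|||A_I^\top B|||$ is nonnegative, convex and $\lambda b$-Lipschitz. So $f\le2\mathbb Ef+C\lambda b\sqrt h$ outside an event of probability $e^{-h}$.

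We bound the mean in two ways. The Frobenius estimate gives
$$\mathbb Ef\le\lambda\sqrt{|I|}\,\|B\|_F\le\lambda s\sqrt m.$$
Next, let $G$ be a standard Gaussian matrix of the same size as $A_I$. The rows of $G^\top B$ are independent with covariance $B^\top B$, whose norm is at most $b^2$. Adding an independent centered Gaussian matrix therefore turns $G^\top B$ into a copy of $b\Gamma$. Applying Jensen's inequality twice yields
$$\mathbb Ef\le\sqrt{\pi/2}\;\mathbb E|||G^\top B|||\le\sqrt{\pi/2}\;b\,\mathbb E|||\Gamma|||.$$

*e) Conclusion:* Combine these estimates with (12)–(14), and take a union bound over $(I,J)$. With probability at least $1-\varepsilon$,
$$m\delta_s\le C\lambda\sqrt{h(m+h)}+C\min\big\{\lambda\sqrt{(m+s)\ln k},\ \lambda s\sqrt m,\ \sqrt{(m+s)s}\big\}.$$
The minimum is at most $\sqrt{m\Phi}+\Phi$, where $\Phi=\Phi(\lambda)$. This is immediate if $\Phi$ equals $\lambda^2s^2$ or $s$. If $\Phi=\lambda\sqrt{s\ln k}$, it follows from $\lambda^2\ln k=\Phi^2/s\le\Phi$.

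With $\Delta=\lambda h+\Phi$, we conclude that $\delta_s\le C(\sqrt{\Delta/m}+\Delta/m)$. Under (5), this is at most $\delta$. ∎

### E. Proof of Theorem III.2

It suffices to find a nonzero $s$-sparse $\mathbf x$ with $\|\mathbf{A_Px}\|_2^2\ge2m\|\mathbf x\|_2^2$. If $k<2^s$, then $\Phi(\mu)\le\lambda s$. Hence (6) implies one of the following two cases.

*a) The case $m\le\frac14\lambda s\ln(eN/s)$:* For orthonormal $e_0,\dots,e_N$, put
$$u_j=\sqrt\lambda\,e_0+\sqrt{1-\lambda}\,e_j,\qquad W_j=u_j\otimes\mathbb R^k.$$
These subspaces have coherence $\lambda$. Let $r=\min\{m,1+\lfloor\log_2(N/s)\rfloor\}$. Our assumptions give $\lambda rs\ge2m$.

Up to sign, the first $r$ entries of a column of $A$ take at most $2^{r-1}\le N/s$ values. So there is a set $S$ of $s$ columns that agree in these entries after multiplication by signs $\sigma_j$. Take a unit vector $z\in\mathbb R^k$, and put $x_j=\sigma_ju_j\otimes z$ for $j\in S$. Then $\|\mathbf x\|_2^2=s$ and
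$$\|\mathbf{A_Px}\|_2^2\ge\lambda rs^2\ge2ms.$$
This holds for every sign matrix.

*b) The case $k\ge2^s$ and $m\le\frac14\Phi(\mu)$:* Put
$$r=\min\{m,\lfloor(\log_2k)/s\rfloor\},\qquad\theta=\min\{1,\mu\sqrt r\}.$$
Then
$$\theta s\ge\min\Big\{s,\ \mu s\sqrt m,\ \mu\sqrt{\tfrac12s\log_2k}\Big\}\ge2m.$$
Call a matrix $Z\in\{\pm1\}^{r\times s}$ *good* if its columns satisfy $|\langle z_i,z_j\rangle|\le\sqrt{6r\ln s}$ for $i\ne j$. By Hoeffding's inequality and a union bound, a Bernoulli matrix is good with probability at least $1-1/s$. For good $Z$, the unit vectors
$$u_j^Z=\big(\sqrt{\theta/r}\,z_j,\ \sqrt{1-\theta}\,e_j\big)\in\mathbb R^r\oplus\mathbb R^N,\qquad j\in[s],$$
have pairwise inner products of absolute value at most $\lambda$.

Take $k\ge2^{rs}$ mutually orthogonal copies of $\mathbb R^r\oplus\mathbb R^N$, and assign a separate copy to each good $Z$. In that copy, give the index $j\le s$ the vector $u_j^Z$. For every other index or copy, use $(0,e_j)$. Let $W_j$ be the span of the $k$ vectors given to $j$. These subspaces have coherence at most $\lambda$ and do not depend on $A$.

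Suppose that the upper left $r\times s$ block $Z$ of $A$ is good, and put $x_j=u_j^Z$ for $j\le s$. For $\ell\le r$, the $\ell$-th measurement has $\ell$-th coordinate $s\sqrt{\theta/r}$ in the copy assigned to $Z$. Therefore
$$\|\mathbf{A_Px}\|_2^2\ge\theta s^2\ge2ms=2m\|\mathbf x\|_2^2.$$
This completes the proof. ∎

## V. Examples and Remaining Questions

a) The frame $\mathcal F(n,n)$ has $\dim\mathcal H=2d$, so two measurements already supply as many equations as there are unknowns. Yet Theorem II.2 and the partition argument of Section IV-B show that injectivity on $\mathcal H$ takes exactly $n+1$ measurements. The hook length formula gives the first cases.

| $\lambda$ | $N$ | $k$ | $d$ | Measurements needed |
|---|---|---|---|---|
| $1/2$ | 5 | 2 | 5 | 3 |
| $1/3$ | 10 | 42 | 210 | 4 |
| $1/4$ | 17 | 24024 | 204204 | 5 |

No finer dimension count detects this. By (3), any subspaces $W_j'\subset W_j$ satisfy $\sum_j\dim W_j'\le2\dim\sum_jW_j'$. For lines, this inequality would give a partition into two independent families by the Rado–Horn theorem [13], and two measurements would suffice.

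b) The exact formula of Theorem II.1 concerns $(L0)$ with unrestricted $k$. It is a lower bound for $(L1)$, but we have not determined the exact worst-case number for that program. We also do not know whether (4) is sharp when $\ln k$ is much smaller than $s$.
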